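\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Trading Communication Rounds for Local Work in Two-block Linearly Constrained Smooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much local computation is needed to save communication in two-block smooth nonconvex optimization with $m$ linear coupling constraints and no other constraints. Each block has black-box access to its own objective, the gradients are $L$-Lipschitz, and the initial gap is at most $\Delta$. Dimensions and message lengths are unrestricted. Put $T=L\Delta/\epsilon^2$. For $m=1$, an $\epsilon$-KKT point can be found with a single round of communication and $O(T)$ gradient evaluations, which is optimal. For every fixed $m\geq2$, any randomized method with $R$ rounds needs $R(T/R)^{m+1-o(1)}$ evaluations as $T/R\to\infty$. This holds for equality and inequality constraints, even if an evaluation returns all derivatives. For equality constraints and $R\leq T$, a deterministic method with $R(17T/R)^{m+1}$ evaluations shows that the exponent is exact. In particular, the $\epsilon^{-2}$ exchanges in the complexity bounds of distributed sequential quadratic optimization methods can be replaced by one when $m=1$. When $m=2$, their order cannot be lowered without raising the order of the work.
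\end{abstract}

\section{Introduction}

We study the two-block problem
\begin{equation}\label{P}
\min\ F(x,y):=f(x)+\theta(y)\qquad{\rm s.t.}\quad Ax+By-b\in\mathcal K:=\{0\}^{m_1}\times\mathbb R_-^{m_2},
\end{equation}
where $f$ and $\theta$ are smooth and possibly nonconvex. The blocks $x$ and $y$ may be very large, while the number $m=m_1+m_2$ of coupling constraints may be small. This happens when two large systems share a few resources.

\begin{assumption}\label{A}
The gradients of $f$ and $\theta$ are $L$-Lipschitz. A feasible point $u^0=(x^0,y^0)$ is given, and $F(u^0)-F(u)\leq\Delta$ for every feasible $u$.
\end{assumption}

A feasible point is an \emph{$\epsilon$-KKT point} if some $\lambda$ in the normal cone of $\mathcal K$ at $Ax+By-b$ satisfies
\[
\|\nabla f(x)+A^\top\lambda\|\leq\epsilon,\qquad \|\nabla\theta(y)+B^\top\lambda\|\leq\epsilon .
\]
Throughout, $T:=L\Delta/\epsilon^2$.

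Both blocks know the constraints, $u^0$, $L$, $\Delta$ and $\epsilon$. Only the first block can evaluate $f$, and only the second can evaluate $\theta$. A \emph{query} returns the value and gradient at one point. In a \emph{round}, each block makes any number of adaptive queries, and then the blocks exchange arbitrary messages. The output is formed after the last exchange. Computation other than queries is free, and a method must work in all dimensions. We write $R$ for the number of rounds and $W$ for the worst-case total number of queries.

\subsection{Distributed SQO methods}

Jian, Chen, Tang and Yin \cite{JCTY} proposed a partially feasible distributed sequential quadratic optimization (SQO) method for (\ref{P}), which also admits polyhedral constraints on each block. Each iteration solves one quadratic subproblem per block and compares their multipliers. It solves a joint subproblem if the multipliers disagree, and ends with a joint line search. Suppose that the subproblem matrices are uniformly positive definite and that the iterates have an accumulation point. Their Theorem 3.2 then shows that $O(\epsilon^{-2})$ iterations bring the step and the equality residual below $\epsilon$.

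For the KKT residual, the simplest SQO iteration has the same order. The joint subproblem with matrix $LI$ is a projected gradient step, and $O(T)$ such steps give an $\epsilon$-KKT point. Both methods communicate at every iteration. Since the point of splitting is to let the blocks work separately, we ask how many of these exchanges are necessary.

\subsection{Known lower bounds}

Carmon, Duchi, Hinder and Sidford \cite{CDHS} proved that, in sufficiently high dimension, any randomized method needs $\Omega(T)$ queries to find a point with gradient norm at most $\epsilon$ with probability above $1/2$. This bounds $W$ but not $R$.

Lower bounds of order $\epsilon^{-2}$ on communication are due to Sun and Hong \cite{SH} for methods built from linear operations, and to Patel et al.\ \cite{PWWBS} for zero-respecting methods. Liu, Lin and Xu \cite{LLX} extended the approach to affinely constrained composite problems. In these constructions progress consists of discovering new shared coordinates, so the number of coupling constraints grows with the accuracy. They give no such bound for fixed $m$.

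Stationary points in fixed dimension were studied by Vavasis \cite{V}, Bubeck and Mikulincer \cite{BM}, and Hollender and Zampetakis \cite{HZ}. Zhou et al.\ \cite{ZHTS} obtained trade-offs between rounds and parallel queries in that setting. These works have no private variables. In (\ref{P}), a block can have many stationary points for the same allocation of resources, and it cannot compute its optimal value function. For one complicating constraint, Manieri, Falsone and Prandini \cite{MFP} use dual bisection to generate feasible points of nonincreasing cost. We know of no earlier result that determines the query cost of a given number of rounds for fixed $m$.

\subsection{Contributions}

The following results hold for problem (\ref{P}) under Assumption \ref{A}.

$\bullet$ For $m=1$, one round and $200T+3$ gradient evaluations per block suffice (Theorem \ref{T1}). The same holds for any number of blocks, provided that each enters the constraints through one scalar.

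$\bullet$ For $m$ equality constraints and $R\leq T$, it suffices to make $R(17T/R)^{m+1}$ queries (Theorem \ref{T2}).

$\bullet$ For $m\geq2$ equality or inequality constraints and $T/R$ above an absolute constant, every randomized method needs
\[
W\geq R\left(\frac TR\,e^{-C\sqrt{\ln(T/R)}}\right)^{m+1}
\]
queries, where $C$ is absolute (Theorem \ref{T3}).

For equality constraints, the optimal exponent of $T/R$ is therefore $1,3,4,5,\dots$ for $m=1,2,3,4,\dots$. For example, one round costs $\Theta(\epsilon^{-2})$ queries with one constraint and $\epsilon^{-6+o(1)}$ queries with two.

The lower bound borrows three ideas. The links of a chain are given to the blocks alternately, as in Arjevani and Shamir \cite{AS} and in \cite{SH}. Variables are hidden in high dimension, as in \cite{CDHS,ZHTS}. Descent is steered along a secret valley, as in \cite{V,BM}. The new ingredient is a recursive construction that forces a block to search the same region many times, without creating stationary points.

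Sections 2 and 3 give the two algorithms, and Section 4 proves the lower bound.

{\bf Notations}: Norms are Euclidean or spectral, and vector inequalities are componentwise. The one-sided derivatives of $\phi$ are $\phi'_\pm$. The letter $C$ denotes absolute constants that may change from line to line. Other auxiliary symbols are local to their section.

\section{Algorithm design for one coupling constraint}

Consider $\ell$ blocks, unit vectors $a_i$, and a closed convex set $\mathcal Z\subseteq\mathbb R^\ell$ containing $0$:
\begin{equation}\label{P1}
\min\ \sum_{i=1}^\ell f_i(x_i)\qquad{\rm s.t.}\quad z:=\big(a_i^\top(x_i-x_i^0)\big)_{i=1}^\ell\in\mathcal Z .
\end{equation}
We assume again that the gradients are $L$-Lipschitz and that the initial gap is at most $\Delta$. An $\epsilon$-KKT point is a feasible point with $\|\nabla f_i(x_i)+\nu_ia_i\|\leq\epsilon$ for all $i$, for some $\nu$ normal to $\mathcal Z$ at $z$. Problem (\ref{P}) with $m=1$ is the case where $\ell=2$ and $\mathcal Z$ is described by one linear equation or inequality.

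Each block builds a piecewise linear \emph{bid curve} $\phi$ for its allocation $z_i$, without knowing anything about the other blocks. We drop the block index and write $\nabla^\perp f=\nabla f-(a^\top\nabla f)a$.

\medskip\noindent{\bf Algorithm 1} (Bid curve of one block)
\begin{description}
\item[Step 0 (Initialize)] Given $\eta>0$, set $\delta=\eta/L$, $\kappa=\eta^2/(2L)$, $M=\lceil\Delta/\kappa\rceil$ and $x=x^0$.
\item[Step 1 (Settle)] While $\|\nabla^\perp f(x)\|>\eta$, set $x:=x-\nabla^\perp f(x)/L$. Then put $\bar x:=x$.
\item[Step 2 (Start two walkers)] For each $d\in\{a,-a\}$, create a walker with point $x=\bar x+\delta d$, site $i=1$, and its own prices $p_0=d^\top\nabla f(\bar x)$ and $p_1=p_2=\dots=-\infty$.
\item[Step 3 (Move)] The walkers move alternately. A move evaluates $\nabla f(x)$, sets $\mu=d^\top\nabla f(x)$, and executes the first rule that applies.

(a) If $\|\nabla^\perp f(x)\|>\eta$, set $x:=x-\nabla^\perp f(x)/L$.

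(b) If $\mu\leq p_{i-1}+2\eta$, set $p_i:=\max\{p_i,\mu\}$, $x:=x+\delta d$ and $i:=i+1$.

(c) Otherwise set $x:=x-\delta d$ and $i:=i-1$.

If a walker reaches site $0$, keep its point as $x$, discard both walkers and return to Step 1. When both have made $M$ moves, go to Step 4.
\item[Step 4 (Output)] Let the walker with $d=\pm a$ end at site $i_\pm$. Define $\phi$ on $I=[-i_-\delta,i_+\delta]$ as follows: $\phi(0)=0$, and $\rho\mapsto\phi(\pm\rho)$ is continuous with slope $p_i+\eta$ on $[i\delta,(i+1)\delta]$ for $0\leq i<i_\pm$.
\end{description}

\begin{lemma}\label{bid}
Let $V(z)=\inf\{f(x)-f(x^0):a^\top(x-x^0)=z\}$, and suppose that $V(0)\geq-\Delta$. Algorithm 1 stops after at most $4\Delta/\kappa+3$ gradient evaluations. Moreover:

{\bf(i)} $V\leq\phi$ on $I$, and $V<\phi-\Delta$ at both endpoints of $I$.

{\bf(ii)} $\phi'_+-\phi'_-\leq2\eta$ in the interior of $I$.

{\bf(iii)} For each interior $z$, the block can compute without further queries a point $x$ with $a^\top(x-x^0)=z$ and $\|\nabla f(x)-\phi'_+(z)a\|\leq3\eta$.
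\end{lemma}

\begin{proof}
Give a walker at site $i$ the potential
\[
\Phi=f(\bar x)+\delta\sum_{j<i}(p_j+\eta)-f(x).
\]
We use $f(x\pm\delta d)\leq f(x)\pm\mu\delta+\kappa$ and $\eta\delta=2\kappa$. Initially $\Phi\geq\kappa$. Rule (a) lowers $f$ by at least $\kappa$. Rule (b) raises $\Phi$ by at least $\delta(p_i+\eta-\mu)-\kappa\geq\kappa$, where $p_i$ is the updated price. Rule (c) raises it by at least $\delta(\mu-p_{i-1}-\eta)-\kappa\geq\kappa$. Hence $\Phi\geq(k+1)\kappa$ after $k$ moves.

If a walker reaches site $0$ after $k$ moves, its point has allocation $0$ and value at most $f(\bar x)-(k+1)\kappa$. The discarded walkers and the last query of the next call of Step 1 use at most $2k+1$ queries. Each update in Step 1 also lowers the value at allocation $0$ by at least $\kappa$. The total decrease at this allocation is at most $\Delta$. So there are at most $2\Delta/\kappa+1+2M\leq4\Delta/\kappa+3$ queries.

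(i) We treat $d=a$; the other side is symmetric. At the end $\Phi>\Delta$, which gives the strict inequality. For $1\leq i<i_+$, consider the last move from $i$ to $i+1$, made from a point $x$ with slope $\mu$. The walker never returns to site $i$, so $p_0,\dots,p_i$ are final after this move. From $\Phi\geq0$ and $\mu\leq p_i$ we obtain, for $0\leq\rho\leq\delta$,
\[
f(x+\rho a)\leq f(\bar x)+\phi(i\delta)+(p_i+\eta)\rho\leq f(x^0)+\phi(i\delta+\rho).
\]
For $i=0$, use $x=\bar x$.

(ii) Prices never decrease, so rule (b) preserves $p_i\leq p_{i-1}+2\eta$. At $z=0$ the slopes are $a^\top\nabla f(\bar x)\pm\eta$.

(iii) Each price $p_i$ used by $\phi$ was recorded at a point of site $i$ with $\|\nabla f-p_id\|\leq\eta$. Translate this point along $d$, by at most $\delta$, to the required allocation. The gradient changes by at most $\eta$, and the slope of $\phi$ differs from the recorded one by $\eta$.
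\end{proof}

\begin{theorem}\label{T1}
An $\epsilon$-KKT point of (\ref{P1}), and hence of (\ref{P}) with $m=1$, can be found deterministically with one round and at most $200T+3$ gradient evaluations per block.
\end{theorem}

\begin{proof}
Each block runs Algorithm 1 with $\eta=\epsilon/5$ and sends its curve. Since $0\in\mathcal Z$, each $V_i(0)\geq-\Delta$, and Lemma \ref{bid} gives the query bound.

Let $z^*$ minimize $\sum_i\phi_i(z_i)$ over $\mathcal Z\cap\prod_iI_i$. The minimum is at most $0$. If some $z_i^*$ were an endpoint, Lemma \ref{bid} (i) would give $\sum_iV_i(z_i^*)<-\Delta$, contrary to the gap bound. Thus each $z_i^*$ is interior.

Put $\pi_i=(\phi_i)'_+(z_i^*)$. By Lemma \ref{bid} (ii), near $z_i^*$,
\[
\phi_i(z_i)\leq\phi_i(z_i^*)+\pi_i(z_i-z_i^*)+2\eta|z_i-z_i^*| .
\]
So $z^*$ locally minimizes the convex function $\sum_i(\pi_iz_i+2\eta|z_i-z_i^*|)$ on $\mathcal Z$. There is therefore a normal vector $\nu$ with $|\pi_i+\nu_i|\leq2\eta$ for all $i$. The points from Lemma \ref{bid} (iii) are feasible and have residual at most $5\eta=\epsilon$.
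\end{proof}

\begin{remark}
The order $T$ is optimal for any number of rounds. To see this, take the hard function of \cite{CDHS} as one block and let the constraint act on dummy variables.
\end{remark}

\section{An upper bound for $m$ equality constraints}

Let $m_2=0$, and let $\Pi$ be the orthogonal projector onto $\ker(A\ B)$. A feasible point with $\|\Pi\nabla F\|\leq\epsilon$ is an $\epsilon$-KKT point. The allocations form the space
\[
Z=\{\zeta=(\zeta^x,\zeta^y):\ A\zeta^x+B\zeta^y=0,\ \zeta^x\perp\ker A,\ \zeta^y\perp\ker B\},
\]
of dimension ${\rm rank}\,A+{\rm rank}\,B-{\rm rank}(A\ B)\leq m$. Put $\delta=\epsilon/L$. Let $Z_k$ be a maximal subset of the ball of radius $k\delta$ in $Z$ with pairwise distances greater than $\delta/2$. Comparing volumes gives $|Z_k|\leq(4k+1)^m$.

The blocks prepare for every possible sequence of allocations by dynamic programming.

\medskip\noindent{\bf Algorithm 2} (One round of depth $I$ from a feasible point $(x,y)$)
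\begin{description}
\item[Step 1 (Local work)] The first block sets $x_0(0)=x$. For $k=0,\dots,I-1$ and $\zeta\in Z_{k+1}$, it lets $x_{k+1}(\zeta)$ minimize
\[
\min_{\bar x\in x_k(Z_k)}\Big\{f(\bar x)+\nabla f(\bar x)^\top(x'-\bar x)+\frac L2\|x'-\bar x\|^2\Big\}
\]
over $x'\in x+\zeta^x+\ker A$. It queries every point generated. The second block computes $y_k(\zeta)$ in the same way.
\item[Step 2 (Exchange)] The blocks exchange their data. Every pair $u_k(\zeta)=(x_k(\zeta),y_k(\zeta))$ is feasible. If some pair has $\|\Pi\nabla F\|\leq\epsilon$, stop. Otherwise start the next round from the pair $u_I(\zeta)$ of least value.
\end{description}

\begin{theorem}\label{T2}
Let $m_2=0$ and $1\leq R\leq T$. With $I=\lceil3T/R\rceil$, Algorithm 2 finds an $\epsilon$-KKT point within $R$ rounds and $R(17T/R)^{m+1}$ queries.
\end{theorem}

\begin{proof}
Suppose that a round does not stop, and let $k<I$. Let $\bar u=u_k(\bar\zeta)$ have the least value at depth $k$. Put $p=\Pi\nabla F(\bar u)$ and $d=-\delta p/\|p\|$, where $\|p\|>\epsilon$. The allocation of $\bar u+d$ has norm at most $(k+1)\delta$. So there is $e\in Z$ with $\|e\|\leq\delta/2$ such that $\bar u+d+e$ has an allocation $\zeta\in Z_{k+1}$.

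Use $\bar u+d+e$ as a competitor in both local minimizations. Since $\|p+Ld\|=\|p\|-\epsilon$,
\begin{align*}
F(u_{k+1}(\zeta))-F(\bar u)&\leq p^\top(d+e)+\frac L2\|d+e\|^2\\
&\leq-\delta\|p\|+\frac{\epsilon\delta}2+\frac\delta2(\|p\|-\epsilon)+\frac{\epsilon\delta}8\leq-\frac{3\epsilon^2}{8L}.
\end{align*}
Thus $R$ unsuccessful rounds would lower $F$ by at least $9\Delta/8$, which is impossible. Finally, $I\leq4T/R$, and one round uses at most $2(I+1)(4I+1)^m\leq(17T/R)^{m+1}$ queries.
\end{proof}

\section{A nearly matching lower bound for $m\geq2$}

\begin{theorem}\label{T3}
There are absolute constants $C$ and $X_0$ with the following property. Let $m=m_1+m_2\geq2$ and $X:=T/R\geq X_0$. Suppose that a randomized method with $R$ rounds and $W$ queries returns an $\epsilon$-KKT point with probability at least $2/3$ on every instance of (\ref{P}) satisfying Assumption \ref{A}. Then
\[
W\geq R\big(Xe^{-C\sqrt{\ln X}}\big)^{m+1}.
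\]
This remains true if the objectives are $C^\infty$ and a query returns all their derivatives at the query point.
\end{theorem}

The blocks will share a variable $z=(t,w)\in\mathbb R\times\mathbb R^{m-1}$. The instance is a chain of \emph{locks}. The owner of a lock holds a function $\alpha(z,s)$ with private variables $s$, and the other block holds a guide $\beta(z)$. Descent on the sum opens the lock with a small decrease in value. Without the guide, the owner must search about $n^m$ cells in each of $n$ successive layers, and every cell contains a smaller lock. One level of this recursion multiplies the decrease by $O(n)$ and the search cost by $\Omega(n^{m+1})$. Steep slopes in $t$ prevent stationary points in the wrong cells.

\subsection{Locks}

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $\sigma'\leq2$. Put
\[
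r(t)=\int_{-\infty}^t\sigma,\qquad g(s)=r(s+3)-r(s-2),\qquad \vartheta(\tau)=r(\tau+1)\Big(1-\sigma\Big(\frac{\tau-3}4\Big)\Big).
\]
Then $0\leq g\leq5$, $g'\geq0$, and $g'=1$ on $[-2,2]$. The function $\vartheta\geq0$ is supported in $[-1,7]$, with $\vartheta'=1$ on $[0,3]$ and $|\vartheta'|\leq5$.

Fix an integer $n\geq8$ and let $N=1000n$. The scales of level $k\geq0$ are
\[
\varrho=N^k,\qquad H=N^2\varrho,\qquad\Lambda=N^3\varrho,\qquad K=N^4\varrho .
\]
At this level we write $\tau=t/H$ and
\begin{gather*}
\psi(w)=r(\|w\|-\varrho),\qquad\chi_a(w)=1-\sigma(\|w\|/\varrho-a),\\
e(s)=\sigma((s-2)/K),\qquad h(s)=r(s-1)-r(s-K-2).
\end{gather*}
The function $h$ is nondecreasing, vanishes for $s\leq1$, has slope $1$ on $[2,K+2]$, and is at most $K+1$. The \emph{size} of a function $\varphi$ on a set is the supremum of $|\varphi|/\varrho^2+\|\nabla\varphi\|/\varrho+\|\nabla^2\varphi\|$ on that set. The \emph{radial derivative about $\gamma$} is the derivative in the direction $(w-\gamma)/\|w-\gamma\|$.

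We call $\Phi$ \emph{$K$-active} at $(z,s)$ if $\|\nabla_z\Phi\|\geq1/2$, or if $\partial\Phi/\partial s_v\leq-1$ for some $v$ with $s_v\leq K$.

\begin{definition}
A lock of level $k$ is a pair of smooth functions $\alpha(z,s)$, $\beta(z)$ with a distinguished final variable $s_*$. On $\Omega=\{t\leq3H,\ \|w\|\leq4\varrho\}$, and for all $s$, it satisfies:
\begin{description}
\item[(L1)] $\alpha=\beta=0$ for $t\leq0$, and $|\partial_t\alpha|,|\partial_t\beta|\leq\Lambda$.
\item[(L2)] $\beta\geq0$, $\alpha+\beta\geq-K$, and $\alpha$ is nonincreasing in each $s_v$.
\item[(L3)] $\partial_t(\alpha+\beta)\geq2$ for $t\geq H$, and $w^\top\nabla_w(\alpha+\beta)\geq0$ for $\|w\|\geq2\varrho$.
\item[(L4)] If $s\geq-2$, $s_*\leq2$, $t\leq H$ and $\|w\|\leq2\varrho$, then $-t+2\psi+\alpha+\beta$ is $K$-active.
\end{description}
\end{definition}

At level $0$ we take one private variable and
\begin{equation}\label{base}
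\alpha=-\sigma(t)g(s_*),\qquad\beta=2r(t-1).
\end{equation}
Properties (L1)--(L3) are immediate. In (L4), the $t$-derivative is at most $-1$ for $t\leq1$, and the $s_*$-derivative is $-1$ for $t\geq1$.

To place a lock inside a larger construction, we cut it off and surround it by steep slopes. Define
\begin{gather*}
U(t,w)=20\Lambda H\,\vartheta(\tau)(1-\chi_2(w)),\qquad\hat\alpha=(1-\sigma(\tau-2))\chi_3\,\alpha,\\
\hat\beta=(1-\sigma(\tau-2))\chi_3\,\beta+U+120\Lambda H\,r(\tau-1).
\end{gather*}
The function $\hat\alpha$ is nonincreasing in $s$ and vanishes outside the box $\mathcal C=\{0\leq\tau\leq3,\ \|w\|\leq4\varrho\}$. In this box $|\hat\alpha|\leq\Lambda t$. Each of the two cut-off products has $t$-derivative at most $7\Lambda$ in absolute value. Hence
\begin{equation}\label{hat}
\begin{gathered}
|\partial_t\hat\alpha|\leq7\Lambda,\qquad-107\Lambda\leq\partial_t\hat\beta\leq227\Lambda,\\
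\hat\beta\geq120\Lambda Hr(\tau-1),\qquad\hat\alpha+\hat\beta\geq120\Lambda Hr(\tau-1)-K .
\end{gathered}
\end{equation}
Also, $\hat\beta=0$ for $\tau\leq-1$, and $\hat\beta=120\Lambda Hr(\tau-1)$ for $\tau\geq7$.

\begin{lemma}\label{socket}
Let $Q(z)$ be smooth, with $\partial_tQ\geq0$, $w^\top\nabla_wQ\geq0$, and $Q=0$ for $\|w\|\leq2\varrho$. If $s\geq-2$ and $s_*\leq2$, then $\Psi=-t+2\psi+\hat\alpha+\hat\beta+Q$ is $K$-active at $(z,s)$ for every $z\in\mathbb R^m$.
\end{lemma}

\begin{proof}
If $\tau\geq2$, then $\partial_t\Psi\geq-1+(120-100-14)\Lambda>1$. If $0\leq\tau\leq2$ and $\|w\|\geq3\varrho$, then $\partial_t\Psi\geq-1+(20-14)\Lambda>1$.

At the remaining points, either the cut-off factor is $1$, or $t\leq0$ and both products vanish. If $\|w\|\geq2\varrho$, the radial derivative about $0$ is at least $2$, by (L3). If $\|w\|\leq2\varrho$, then $U=Q=0$. In that case (L4) applies for $\tau\leq1$, and (L3) gives $\partial_t\Psi\geq1$ for $1\leq\tau\leq2$.
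\end{proof}

\subsection{The recursive construction}

We now build level $k+1$ from level $k$. Unmarked scales and functions belong to level $k$. A superscript $+$ refers to level $k+1$, so that $\varrho^+=N\varrho$.

Choose $2n^{m-1}$ points of $\mathbb R^{m-1}$, called \emph{axes}, with norms at most $\varrho^+/2$ and pairwise distances at least $30\varrho$. They exist because a maximal such set has at least $(N/60)^{m-1}$ points. Fix a unit vector $\mathbf e$ and put $o_i=4n+10i$. For an axis $a$ and $1\leq i\leq n$, the \emph{cell} $c=(a,i)$ is the box $p_c+\mathcal C$, where $p_c=(o_iH,\,a+8\varrho\mathbf e)$. The cells are disjoint, and their points have distance between $4\varrho$ and $12\varrho$ from their axis.

For each \emph{layer} $j=1,\dots,n$ and each cell $c$, take a lock $(\alpha^{j,c},\beta^{j,c})$ of level $k$ with its own private variables. Choose \emph{true cells} $c_j=(a_j,i_j)$ with distinct axes; this is possible because $m\geq2$. Let $s_j$ be the final variable of the lock in cell $c_j$ of layer $j$. The new final variable is $s_n$.

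Put $t_j=(4j-2)H$ and
\begin{align*}
\kappa_j&=\chi_{12}(w-a_j),&\gamma_j(t)&=a_j+8\varrho\,\sigma(\tau-o_{i_j}+2)\,\mathbf e,\\
\lambda_j&=\sigma(\tau-4j+3)-\sigma(\tau-4j),&P_j&=2r(t-t_j)+200\Lambda H\,r(\tau-4n-1).
\end{align*}
The guide of layer $j$ is
\begin{align}
Y_j&=2\sigma(\tau-4j+1)\,\psi(w-\gamma_j(t))+\sum_{i<i_j}U(t-o_iH,w-a_j)+\hat\beta^{j,c_j}(z-p_{c_j}),\label{Y}\\
\beta_j&=P_j\,(1-\kappa_1-\dots-\kappa_j)+\lambda_j\,\psi(w-a_j)+\chi_{13}(w-a_j)\,Y_j .\label{betaj}
\end{align}
The slope $P_j$ blocks descent in $t$, except in a groove along the axis $a_j$. The term with $\lambda_j$ leads sideways to this groove, and $Y_j$ leads along it into the true cell.

Let $S_j$ be the sum of $\hat\alpha^{j,c}(z-p_c)$ over the cells whose axis is not among $a_1,\dots,a_{j-1}$. The owner's function in layer $j$ is
\begin{equation}\label{alphaj}
\alpha_j=S_j-\sum_{i<j}\beta_i+2r(t-t_j)\sum_{i<j}\kappa_i-2jK\sigma(\tau).
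\end{equation}
It cancels the earlier guides and does not involve $c_j,\dots,c_n$. Finally, let $E_0=1$, $E_j=e(s_1)\cdots e(s_j)$ for $1\leq j<n$, and $E_n=0$. Define
\begin{equation}\label{plus}
\beta^+=\sum_{j=1}^n\beta_j,\qquad\alpha^+=\sum_{j=1}^n(E_{j-1}-E_j)\,\alpha_j-\sigma(\tau)\sum_{j<n}h(s_j).
\end{equation}
The weights $E_{j-1}-E_j$ are nonnegative and sum to $1$.

\begin{lemma}\label{rec}
The pair $(\alpha^+,\beta^+)$ is a lock of level $k+1$. Starting from (\ref{base}), the functions of level $k$ have size at most $C^{k+1}N^7$ on $\Omega$.
\end{lemma}

\begin{proof}
We work on $\Omega^+$. Call the terms $\lambda_j\psi(w-a_j)$ and the first terms of the $Y_j$ \emph{mild}. The $\lambda_j$ have supports with disjoint interiors, and so do the $\chi_{13}(w-a_j)$. Also $\|\gamma_j'\|\leq16\varrho/H$. Thus the mild terms of $\beta^+$ contribute at most $9/N+120/N^2<0.1$ to $|\partial_t\beta^+|$. The rest of $Y_j$ vanishes for $\tau\leq4n+9$, and its $t$-derivative lies in $[-107\Lambda,227\Lambda]$. We use
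\begin{equation}\label{G}
G_j:=\alpha_j+\beta^+=\sum_{i\geq j}\beta_i+S_j+2r(t-t_j)\sum_{i<j}\kappa_i-2jK\sigma(\tau).
\end{equation}

\emph{Property (L1).} All terms vanish for $t\leq0$. We have $|\partial_t\beta_j|\leq430\Lambda$ and $K/H\leq\Lambda$. Hence $|\partial_t\alpha^+|$ and $|\partial_t\beta^+|$ are at most $450n\Lambda\leq\Lambda^+$.

\emph{Property (L2).} Every term of $\beta_j$ is nonnegative. With $S_{n+1}=0$, we claim that
\begin{equation}\label{claim}
\beta_j+S_j-|S_{j+1}|\geq-K .
\end{equation}
This is clear outside the cells used by $S_j$. In a cell whose axis is not among $a_1,\dots,a_j$, we have $\beta_j\geq P_j\geq6\Lambda H\geq|S_j|+|S_{j+1}|$. In a cell $(a_j,i)$ we have $S_{j+1}=0$, and there are three cases. For $i<i_j$, the corresponding term $U$ is at least $20\Lambda(t-o_iH)\geq|S_j|$. For $i>i_j$, the last term of (\ref{Y}) exceeds $3\Lambda H\geq|S_j|$. For $i=i_j$, use (\ref{hat}). This proves (\ref{claim}).

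It follows that $\alpha^++\beta^+\geq-K-2nK-n(K+1)\geq-K^+$. For $j<n$ and $\tau\geq1$, it also follows that
\[
\alpha_j-\alpha_{j+1}=G_j-G_{j+1}\geq-K-6H^++2K\geq0 .
\]
For $\tau\leq1$, this difference equals $2K\sigma(\tau)\geq0$. Differentiating (\ref{plus}) now gives
\begin{equation}\label{mono}
\frac{\partial\alpha^+}{\partial s_v}\leq\sum_j(E_{j-1}-E_j)\frac{\partial S_j}{\partial s_v}-\sigma(\tau)\sum_{j<n}\frac{\partial h(s_j)}{\partial s_v},
\end{equation}
and every term on the right is nonpositive.

\emph{Property (L3).} For $t\geq H^+$ there are no cells, and
\[
\partial_tG_j\geq2\Big(1-\sum_{i\leq j}\kappa_i\Big)+120\Lambda\kappa_j+2\sum_{i<j}\kappa_i\geq2 .
\]
For $\|w\|\geq\varrho^+$, the function $G_j$ depends on $w$ only through $\sum_{i\geq j}\lambda_i\psi(w-a_i)$, and $w^\top(w-a_i)\geq0$. Both properties pass to the convex combination.

\emph{Property (L4).} Let $s\geq-2$ and $s_n\leq2$, and put $\Phi=-t+2\psi^++\alpha^++\beta^+$. If $\tau\leq1$, then $\partial_t\Phi\leq-1$. So let $\tau\geq1$. If some $s_j$ with $j<n$ lies in $[2,K+2]$, then $\partial\Phi/\partial s_j\leq-1$ by (\ref{mono}).

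Otherwise, let $j$ be the first index with $s_j\leq2$. Then $E_{j-1}=1$ and $E_j=0$. As a function of $z$, $\Phi$ equals $-t+2\psi^++G_j$ up to a constant. We distinguish four cases.

{\bf Case A:} $t\leq t_j$. Only $-t$ and a mild term depend on $t$, so $\partial_t\Phi\leq-0.9$.

{\bf Case B:} $t_j\leq t\leq t_j+1$. Up to a constant,
\[
\Phi=-t+2r(t-t_j)(1-\kappa_j)+\psi(w-a_j)+2\psi^+(w).
\]
If $\|w-a_j\|\leq2\varrho$, then $\partial_t\Phi=-1$. Otherwise the radial derivative about $a_j$ is at least $1$, since the third term contributes $1$ and no term contributes a negative amount.

{\bf Case C:} $t\geq t_j+1$ and $\|w-a_j\|\geq13\varrho$. Put $\bar\kappa=\sum_{i<j}\kappa_i$. The terms with $P_i$ and $\bar\kappa$ contribute at least $P_j'(1-\bar\kappa)+2\bar\kappa\geq2$ to $\partial_t\Phi$. The function $S_j$ and the non-mild parts of the terms $\chi_{13}Y_i$, $i\geq j$, together contribute at least $-114\Lambda$. They are nonzero only where $\bar\kappa=0$ and $P_j'=2+200\Lambda$. Hence $\partial_t\Phi\geq0.9$.

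{\bf Case D:} $t\geq t_j+1$ and $\|w-a_j\|\leq13\varrho$. Up to a constant,
\[
\Phi=-t+Q+\sum_{i\geq j}\lambda_i\psi(w-a_i)+Y_j+S_j,\qquad Q=(1-\kappa_j)\sum_{i\geq j}P_i .
\]
Here $\partial_tQ\geq0$, the radial derivative of $Q$ about $\gamma_j(t)$ is nonnegative, and $Q=0$ for $\|w-\gamma_j(t)\|\leq2\varrho$. Write $o=o_{i_j}$.

If $\tau\geq o+10$, then $\partial_t\Phi\geq-1+120\Lambda-7\Lambda$. If $o-1\leq\tau\leq o+10$, then $\Phi$ is, up to a constant, a translate of the function in Lemma \ref{socket} for the lock in the true cell. It is active by that lemma and (\ref{mono}).

Finally, let $\tau\leq o-1$. Note that $\gamma_j=a_j$ on the supports of the terms $U$ in (\ref{Y}). If $z$ lies in a cell, then $\partial_t\Phi\geq-1.1+20\Lambda-7\Lambda$. If $\|w-\gamma_j\|\leq2\varrho$, then $\partial_t\Phi\leq-0.9$. At any other point, consider the radial derivative about $\gamma_j$. The terms $Q$ and $U$ contribute nonnegative amounts. For $\tau\leq4j$, the mild terms contribute at least $1$, because $\lambda_j=1$ and the other $\lambda_i$ vanish. For $\tau\geq4j$, they contribute at least $2-\sum_i\lambda_i\geq1$. This proves (L4).

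\emph{Size.} Let $M_k$ bound the size at level $k$; we may take $M_0=CN^2$. Measure all terms at scale $\varrho$. Multiplication by one of our cut-offs increases the size by at most an absolute factor. Each term of (\ref{Y})--(\ref{plus}) that does not come from a smaller lock has size at most $CN^6$, and $O(n)$ of them are nonzero near any point. Near any point, each of $\alpha_j$ and $\beta^+$ involves at most one smaller lock. Thus these functions have size at most $C(M_k+N^7)$.

Moreover, $\sum_j\|\nabla E_j\|\leq Cn^2/K\leq C/\varrho$ and $\sum_j\|\nabla^2E_j\|\leq Cn^3/K^2\leq C/\varrho^2$. So the same bound holds for $\alpha^+$. Passing to the scale $\varrho^+$ does not increase the size. Hence $M_{k+1}\leq C(M_k+N^7)$.
\end{proof}

\subsection{The cost of opening a lock}

The \emph{secret} of a lock is the list of its true cells at all levels. We choose it at random. Given $c_1,\dots,c_{j-1}$, the cell $c_j$ is uniform among those with an unused axis. There are at least $n^m$ such cells. The smaller locks are chosen independently.

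We describe what the owner can learn by a game of \emph{probes}. A lock of level $0$ is opened by one probe, which discloses its variable. A lock of level $k+1$ has a current layer, initially the first. A probe selects a cell and probes the lock in that cell of the current layer. When the lock in the true cell opens, the layer is finished. All its secrets and variables are then disclosed, and the next layer becomes current. The lock opens when layer $n$ is finished. By induction, the final variable is disclosed exactly when the lock opens.

\begin{lemma}\label{probe}
{\bf(i)} Given $z$ and the information disclosed so far, one can choose at most one probe with the following property. If $s_v<1$ for all previously undisclosed $v$, then near $(z,s)$ the function $\hat\alpha$ involves only $z$ and disclosed variables, and is determined by the information disclosed after the probe.

{\bf(ii)} Let $q_k=\frac12(n^{m+1}/32)^k$. Any randomized strategy opens a random lock of level $k$ within $q_k$ probes with probability at most $1/16$.
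\end{lemma}

\begin{proof}
Both claims are clear at level $0$. We pass from $k$ to $k+1$.

(i) No probe is needed if the lock is open. Otherwise let $j$ be the current layer. The variables $s_j,\dots,s_n$ are undisclosed, so $E_i=0$ and $h(s_i)=0$ near the point for $i\geq j$. By (\ref{alphaj}), the remaining terms of (\ref{plus}) involve only finished layers and $S_j$. At most one summand of $S_j$ is nonzero near $z$. Apply the induction hypothesis to it.

(ii) Call a layer \emph{fast} if it is finished within $q=n^mq_k/16$ of its probes. Condition on the history before the layer starts, and let $M\geq n^m$ be the number of admissible cells. Run the strategy for $q$ probes as if no cell were true. The real run agrees with this one until the lock in the true cell opens. So the layer is fast with probability equal to the expected number of opened admissible cells divided by $M$.

At most $q/q_k\leq M/16$ cells receive more than $q_k$ probes. By induction, the expected number opened within $q_k$ probes each is at most $M/16$. Thus each layer is fast with conditional probability at most $1/8$.

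If the lock opens within $q_{k+1}=nq/2$ probes, at least $n/2$ layers are fast. A union bound over sets of layers bounds this probability by $2^n8^{-n/2}\leq1/16$.
\end{proof}

\subsection{The two-block instance}

Fix $d\geq1$ and $J\geq2$. All scales now belong to level $d$. Take $J$ independent random locks of this level. Block 1 owns the odd locks, and block 2 owns the even ones. In this subsection $s_j$ denotes the final variable of lock $j$. Put $e_j=e(s_j)$, with $e_j=1$ for $j\leq0$ and $e_j=0$ for $j>J$.

Let $\bar\alpha_j$ be the function $\hat\alpha$ of lock $j$, translated to $\tau=10j$. Let $\bar\beta_j$ be the corresponding translate of $\hat\beta$, minus $120\Lambda Hr(\tau-10j-8)$. Define
\begin{gather*}
\pi_j=\sigma(\tau-10j+2)-\sigma(\tau-10j-8),\qquad D_j(t)=300\Lambda\int_{-\infty}^t\pi_j\,dt',\\
F_0(z)=-t+2\psi(w)+300\Lambda H\,r(\tau-10J-8).
\end{gather*}
By (\ref{hat}),
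\begin{equation}\label{bar}
\bar\beta_j\geq0,\qquad\bar\alpha_j+\bar\beta_j\geq-K,\qquad|\partial_t\bar\alpha_j|+|\partial_t\bar\beta_j|\leq234\Lambda\pi_j .
\end{equation}
Integration gives $|\bar\alpha_j|+\bar\beta_j\leq D_j$. For each $j$, the owner of lock $j$ receives the term
\begin{equation}\label{owner}
(1-e_{j-2})D_j+e_{j-2}(1-e_j)\bar\alpha_j-e_j(\bar\beta_j+K)-h(s_j)-e_{j+2}\,g(s_j),
\end{equation}
and the other block receives
\begin{equation}\label{helper}
(1-e_{j-1})D_j+e_{j-1}\bar\beta_j .
\end{equation}
Let $\mathcal G_\nu$ be the sum of the terms given to block $\nu\in\{1,2\}$. It involves only $z$ and the private variables of that block. Let $Z\geq1$ bound $|\mathcal G_\nu|$ and $\|\nabla\mathcal G_\nu\|$ for all secrets, and put $\Gamma=16KZ$.

We hide each private variable $s_v$ as one of $n_0$ coordinates of its own, at an independent uniformly random position $\iota_v$. The integer $n_0$ is chosen later. Let $\xi$ collect all these coordinates for one block. The objective of block $\nu$ is
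\begin{equation}\label{inst}
f_\nu(z,\xi)=\frac12F_0(z)+\big(1-\sigma(\|\xi\|/\Gamma-1)\big)\mathcal G_\nu(z,s)+\frac{\|\xi\|^2}{8K}+\sum_ir(-1-\xi_i).
\end{equation}
We take $f=f_1$, $\theta=f_2$, $x=(z^1,\xi^1)$, $y=(z^2,\xi^2)$ and $u^0=0$. The $m$ constraints are $z^1=z^2$.

\begin{lemma}\label{instance}
For an absolute constant $C_0$, the gradients in (\ref{inst}) are Lipschitz with constant $L_0=C_0^dN^7$, and the initial gap is at most $3JK$. Every $\frac15$-KKT point has $\|\xi^1\|,\|\xi^2\|<\Gamma$ and $s_J>2$. After adding linear terms independent of the secrets, the same holds if any of the constraints $z_i^1=z_i^2$ are replaced by $z_i^1\leq z_i^2$.
\end{lemma}

\begin{proof}
\emph{Smoothness.} By Lemma \ref{rec}, each term (\ref{owner}) or (\ref{helper}) has size at most $C^{d+1}N^7$. Each private variable occurs in at most four terms. Near any point, at most two terms of a block depend on $z$. So $\|\nabla^2\mathcal G_\nu\|\leq4C^{d+1}N^7$, independently of $J$. Since $\Gamma\geq Z$, the cut-off in (\ref{inst}) adds at most $C$. The other terms have Hessians of norm at most $CN$.

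\emph{Monotonicity and gap.} Put $\mathcal F=F_0+\mathcal G_1+\mathcal G_2$. Regarded as a function of the $e_j$, its derivative in $e_j$ is
\[
-(e_{j-2}\bar\alpha_j+\bar\beta_j+K)-(D_{j+1}-\bar\beta_{j+1})-\big(D_{j+2}-(1-e_{j+2})\bar\alpha_{j+2}\big)-g(s_{j-2}),
\]
where terms with an index outside $1,\dots,J$ are omitted. This is nonpositive by (\ref{bar}). Thus every contribution to $\partial\mathcal F/\partial s_v$ is nonpositive. Replacing $e_1,\dots,e_J$ by $1$ gives
\[
\mathcal F\geq-(10J+10)H-J(2K+6)\geq-3JK .
\]
If $\|\xi^\nu\|\geq\Gamma$ for some $\nu$, the quadratic term exceeds $2Z$, so the objective is at least $F_0\geq-3JK$. The initial value is $0$, which proves the gap bound.

\emph{KKT points.} At a $\frac15$-KKT point, $\|\nabla_\xi f_\nu\|\leq1/5$ and $\|\nabla_zf_1+\nabla_zf_2\|\leq2/5$. If $\|\xi\|\geq\Gamma$, the derivative in the direction $\xi/\|\xi\|$ is at least $\Gamma/(4K)-2Z\geq1$. Hence $\|\xi\|<\Gamma$, and both cut-offs equal $1$. Monotonicity and the last sum in (\ref{inst}) give $s\geq-2$. The quadratic term contributes at most $1/3$ to the derivative in a variable $s_v\leq K+2$. Therefore $\mathcal F$ is not $(K+2)$-active.

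The term $-h(s_j)$ now excludes $s_j\in[2,K+2]$, so each $e_j$ is $0$ or $1$. The term $-e_{j+2}g(s_j)$ shows that $e_j=0$ implies $e_{j+2}=0$.

Suppose that $s_J\leq2$, and let $k$ be the first index with $e_k=0$. For $j<k$, the sum of (\ref{owner}) and (\ref{helper}) is constant in $z$. For $j=k$, it equals $\bar\alpha_k+\bar\beta_k$ up to a constant. For $j>k$, one of $e_{j-1}$ and $e_{j-2}$ is zero, so by (\ref{bar}) its $t$-derivative is at least $66\Lambda\pi_j$. These later terms are constant in $z$ for $\tau\leq10k+8$, and there $\mathcal F$ is active by Lemma \ref{socket}. For $\tau\geq10k+8$,
\[
\partial_t\mathcal F\geq-1+66\Lambda\Big(\sum_{j=k}^J\pi_j+\sigma(\tau-10J-8)\Big)=66\Lambda-1 .
\]
Both cases are contradictions. Hence $s_J>2$.

\emph{Inequalities.} The $z$-derivatives of $f_1$ and $f_2$ are bounded by some $M-1$, uniformly in the secrets. For each relaxed constraint, add $-Mz_i^1$ to $f_1$ and $Mz_i^2$ to $f_2$. Replacing $z^2$ by $z^1$ at a feasible point does not increase the objective, so the gap is unchanged. At a $\frac15$-KKT point, the multiplier of each relaxed constraint is positive. The constraint is therefore active, and the preceding argument applies.
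\end{proof}

\subsection{Proof of Theorem \ref{T3}}

Let $J=2R$ and $d=\lceil\sqrt{\ln X}\rceil$. Let $n$ be the largest integer with
\begin{equation}\label{choice}
150L_0K=150\,C_0^d(1000n)^{d+11}\leq X .
\end{equation}
For $X_0$ large we have $n\geq8$, and $\ln n\geq\ln X/(d+11)-C$. Thus $d\ln n\geq\ln X-C\sqrt{\ln X}$, and
\[
q_d/4\geq\big(Xe^{-C\sqrt{\ln X}}\big)^{m+1}.
\]
Replace each objective $f_\nu$ by $(L\mu^2/L_0)f_\nu(\cdot/\mu)$ with $\mu=5L_0\epsilon/L$. The gradients become $L$-Lipschitz, and the tolerance $1/5$ becomes $\epsilon$. The gap is at most $75L_0JK\epsilon^2/L\leq\Delta$, by (\ref{choice}). It therefore suffices to show that a method with $W\leq Rq_d/4$ finds a $\frac15$-KKT point of the random instance (\ref{inst}) with probability less than $2/3$.

\emph{An ideal run.} Each query is converted, by Lemma \ref{probe} (i), into at most one probe of the first unopened lock of the querying block. The position $\iota_v$ is revealed when $s_v$ is disclosed. A block that opens lock $j$ is also told the secret of lock $j+1$, but not the positions of its variables. Block 2 is told the secret of lock 1 at the start. Each query is answered from the disclosed information, treating the still undisclosed variables as zero. We stop this run after at most $W$ queries.

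Call a query \emph{lucky} if $\|\xi\|\leq2\Gamma$ and $s_v\geq1$ for some previously undisclosed $v$. Count the two parts of the output as two further queries. If a query is not lucky, then $e_j=h(s_j)=0$ near it for all unopened locks of that block, unless $\|\xi\|>2\Gamma$ and no secret is involved at all. Formulas (\ref{owner}) and (\ref{helper}) and Lemma \ref{probe} (i) then show that the ideal answer is correct, including all derivatives.

Until $s_v$ is disclosed, the ideal run is independent of $\iota_v$. A vector of norm at most $2\Gamma$ has at most $4\Gamma^2$ coordinates that are at least $1$. If there are $n_V$ private variables in all, a lucky query therefore occurs with probability at most $4\Gamma^2n_V(W+2)/n_0$. Choose $n_0$ to make this at most $1/10$. Without a lucky query, the real and ideal runs agree. By Lemma \ref{instance}, the output can then be correct only if lock $J$ has been opened.

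\emph{Counting rounds.} Say that lock $j\geq2$ is opened \emph{blindly} if lock $j-1$ was not opened in an earlier round. Suppose that one round increases the largest opened index by $l$. Each block opens its own locks in order, so at least $\lfloor l/2\rfloor$ locks are opened blindly in that round. Thus opening lock $J$ within $R$ rounds requires at least $(J-R)/2=J/4$ blind openings.

Fix $j\geq2$, and condition on all randomness except the secret of lock $j$. Until the end of the round in which lock $j-1$ opens, the owner of lock $j$ learns about this secret only through its own probes. Indeed, the other block is told the secret only when it opens lock $j-1$, and cannot pass it on before the next exchange. By Lemma \ref{probe} (ii), lock $j$ is opened blindly within $q_d$ probes with probability at most $1/16$.

By Markov's inequality, fewer than $J/8$ locks are opened in this way with probability at least $1/2$. On this event, opening lock $J$ would require more than $J/8$ locks to receive more than $q_d$ probes each. This contradicts $W\leq Rq_d/4=Jq_d/8$.

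The success probability is therefore at most $1/10+1/2<2/3$. By averaging, the same bound holds for some fixed instance. \hfill$\Box$

\begin{corollary}
Let $m\geq2$ and $C'\geq1$. Every method as in Theorem \ref{T3} with $W\leq C'T$ uses $R\geq cT$ rounds, where $c>0$ depends only on $C'$.
\end{corollary}

\begin{proof}
For $X=T/R$ above an absolute constant, Theorem \ref{T3} gives $W\geq RX^2=TX$. Hence $X$ is bounded in terms of $C'$.
\end{proof}

\section{Conclusions and Perspectives}

With one coupling constraint, the $O(\epsilon^{-2})$ exchanges of a distributed SQO or projected gradient method can be replaced by a single exchange, at no cost in the order of the queries. With two constraints, $\Omega(\epsilon^{-2})$ rounds are necessary at that query cost. For fixed $m\geq2$ equality constraints, saving a factor $X$ in rounds multiplies the optimal number of queries by $X^{m+o(1)}$. Since (\ref{P}) is a special case of the model in \cite{JCTY}, the lower bound also applies to that model. It concerns local oracles, and does not cover methods that are given global minimizers of nonconvex block subproblems.

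The following questions remain open.

(i) Remove the factor $e^{O(m\sqrt{\ln(T/R)})}$ between Theorems \ref{T2} and \ref{T3}.

(ii) Extend Theorem \ref{T2} to $m\geq2$ inequality constraints with the same exponent.

(iii) Extend Theorem \ref{T1} to blocks with their own polyhedral constraints, such as the output limits in economic dispatch.

\begin{thebibliography}{11}
\bibitem{AS} Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, NeurIPS 2015, arXiv:1506.01900.
\bibitem{BM} S. Bubeck and D. Mikulincer, How to trap a gradient flow, COLT 2020.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184 (2020), 71--120.
\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, COLT 2023.
\bibitem{JCTY} J. Jian, W. Chen, C. Tang and J. Yin, A partially feasible distributed SQO method for two-block general linearly constrained smooth optimization, arXiv preprint, September 2023.
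\bibitem{LLX} W. Liu, Q. Lin and Y. Xu, Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems, arXiv:2502.17770.
\bibitem{MFP} L. Manieri, A. Falsone and M. Prandini, DualBi: A dual bisection algorithm for non-convex problems with a scalar complicating constraint, arXiv:2402.03013.
\bibitem{PWWBS} K. K. Patel, L. Wang, B. Woodworth, B. Bullins and N. Srebro, Towards optimal communication complexity in distributed non-convex optimization, NeurIPS 2022.
\bibitem{SH} H. Sun and M. Hong, Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms, arXiv:1804.02729.
\bibitem{V} S. A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993), 60--80.
\bibitem{ZHTS} H. Zhou, A. Han, A. Takeda and M. Sugiyama, The adaptive complexity of finding a stationary point, COLT 2025, arXiv:2505.09045.
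\end{thebibliography}

\end{document}
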